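# EXACT COVARIANCE AND WORST-CASE SPECTRUM OF GROUP-RELATIVE POLICY GRADIENTS WITH ARBITRARY REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With binary rewards, the covariance of the standardized update in Group Relative Policy Optimization (GRPO) is known to equal a rank-one success-count term plus within-class score variation. We extend this exact decomposition to every real-valued reward law, group size $G$, and denominator stabilizer, without assuming any reward moment. We then determine what replaces the rank-one structure. Let $S^2$ bound the score's second moment within reward classes, and let $\ell_k$ be the $k$-fold iterated logarithm of $G$, floored at one. Over policies with at most $L$ reward values, the largest covariance trace left after removing $k$ leading eigendirections is $(S^2/G)(\ell_k/4+O(\sqrt{\ell_k}))$ if $L\ge k+3$, and $O(S^2/G)$ otherwise. The worst-case eigenvalues are therefore asymptotic to $S^2/4$, $S^2\log G/(4G)$, $S^2\log\log G/(4G)$, and so on. Removing $\min\{L-2,\log^*G\}$ directions restores the binary rate, and this number is optimal up to an additive constant.

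## 1 INTRODUCTION

A third reward value can change the order of magnitude of update noise. GRPO divides centered rewards by their standard deviation within a sampled group (Shao et al., 2024). A small format bonus is then negligible in a group that contains both correct and incorrect answers, but it decides the whole update in a group of incorrect answers. A binary reward has only one scale and cannot produce this switching.

We first compute the finite-group covariance for an arbitrary reward law. We then find the worst case of each eigenvalue, including its leading constant and the number of reward values needed to reach it. Finally, we show for each individual law that two group statistics account for all fluctuations above order $G^{-1/2}$.

**Relation to the binary decomposition.** The closest result is Theorem 1 of Anonymous (2026). For binary rewards with success probability $p$ and no stabilizer, it states that

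$$\operatorname{Cov}(\hat g_G)=v_G(p)\Delta\Delta^\top+a_G(p)\Sigma_++b_G(p)\Sigma_-. \tag{1}$$

Here $\Delta$ is the difference of the class-mean scores, $\Sigma_\pm$ are the class covariances, and the coefficients are explicit. The proof uses the identity of Bay & Yearick (2026), which expresses a binary update as a multiple of one score contrast. For nonbinary rewards, Anonymous (2026) gives a large-group limit at a fixed bounded law and the bound $\operatorname{Tr}\operatorname{Cov}(\hat g_G)\le S^2$ when $\|s\|\le S$. Our Theorem 1 has (1) as its binary case. Our Theorem 2 lowers the trace bound to $(1/4+O(G^{-1/2}))S^2$, shows that $1/4$ is optimal, and gives the corresponding answer for every later eigenvalue.

## 2 Related work and sources of the methods

**Moments of group-relative estimators.** Without standardization, the estimator is a U-statistic (Zhou et al., 2026), and Han & Hu (2026) give its exact variance by viewing it as a sample covariance. Zhou et al. also treat standardization for bounded rewards whose standard deviation is bounded away from zero. Panaganti et al. (2026) obtain a variance bound of order $1/G$ for bounded rewards and a fixed positive stabilizer. Tiwari (2026) derives the large-group mean under fourth-moment assumptions. Our bounds have constants independent of the reward law and the stabilizer. We know of no earlier result on the worst-case spectrum in this setting.

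**Integral formulas for ratios.** Writing a random denominator as a Laplace integral is a classical device (Fuchs et al., 2002). Zou et al. (2025) combine it with exponential tilting for statistics divided by a power of a sum of nonnegative variables. Theorem 1 follows that approach. A sample variance is not a sum of independent terms, so we add a Gaussian integral of Hubbard–Stratonovich type to decouple the sample mean.

**Self-normalized sums.** Conditioning on the largest summand goes back at least to Darling (1952). Giné et al. (1997) and Griffin (2002) characterize asymptotic normality and tightness of scalar self-normalized sums. We use the conditioning and truncation ideas of this literature. The additional step is a nested family of truncations that controls the direction of a vector-valued sum.

## 3 Estimator and notation

At a fixed prompt and policy, let $(r_i,s_i)$, $1\le i\le G$, be independent copies of a reward–score pair $(r,s)\in\mathbb R\times\mathbb R^d$. We assume $G\ge2$ and $\mathbb E\|s\|^2<\infty$. For a stabilizer $\varepsilon\ge0$, put

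$$\bar r=\frac1G\sum_i r_i,\quad \hat\sigma^2=\frac1G\sum_i(r_i-\bar r)^2,\quad A_i=\frac{r_i-\bar r}{\hat\sigma+\varepsilon},\quad \hat g_G=\frac1G\sum_iA_is_i,$$

with $A_i=0$ if $\hat\sigma=0$. Then $\sum_iA_i=0$ and $\sum_iA_i^2\le G$. Shifting $s$ by a constant does not change $\hat g_G$, so we take $\mathbb Es=0$. Likelihood scores already satisfy this condition. Token-mean and importance-weighted scores are covered after centering. Define

$$\mu(r)=\mathbb E[s\mid r],\qquad \Sigma(r)=\operatorname{Cov}(s\mid r),\qquad S^2=\operatorname*{ess\,sup}\mathbb E[\|s\|^2\mid r].$$

The scale $S$ is finite whenever scores are bounded or rewards take finitely many values. We will work with

$$Q=G\hat\sigma^2,\qquad D=\sqrt Q+\varepsilon\sqrt G,\qquad N=\sum_i(r_i-\bar r)\mu(r_i),\qquad T=N/D,$$

where $T=0$ if $Q=0$. Thus $T=\sqrt G\,\mathbb E[\hat g_G\mid r_1,\dots,r_G]$, and $\|T\|\le S\sqrt G$ by Cauchy–Schwarz. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $\operatorname{sd}(Y)=\|Y-\mathbb EY\|_{L^2}$. The letter $C$ denotes an absolute constant that may change between occurrences.

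**Moments of a sample covariance.** Let $(x_i,y_i)$ be i.i.d. scalar–vector pairs with $\mathbb E[(1+x^2)(1+\|y\|^2)]<\infty$. Use tildes for centered variables, and set

$$a=\mathbb E[\tilde x\tilde y],\qquad w(x)=\frac{G-1}{G}\big((G-1)\tilde x^2+\mathbb E\tilde x^2\big),\qquad \gamma_G=\frac{(G-1)(G^2-2G+2)}{G}.$$

The statistic $Y=\sum_i(x_i-\bar x)y_i$ satisfies the classical identities

$$\mathbb EY=(G-1)a,\qquad \mathbb EYY^\top=\mathbb E[w(x)\tilde y\tilde y^\top]+\gamma_Gaa^\top,\qquad G\,\mathbb E[(x_1-\bar x)^2\mid x_1]=w(x_1). \tag{2}$$

To check them, write $Y=(1-G^{-1})\sum_i\tilde x_i\tilde y_i-G^{-1}\sum_{i\ne j}\tilde x_i\tilde y_j$. The two sums have zero cross moment. Their second moments are $G\,\mathbb E[\tilde x^2\tilde y\tilde y^\top]+G(G-1)aa^\top$ and $G(G-1)(\mathbb E\tilde x^2\,\mathbb E\tilde y\tilde y^\top+aa^\top)$. The last identity follows from $x_1-\bar x=(1-G^{-1})\tilde x_1-G^{-1}\sum_{j>1}\tilde x_j$.

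## 4 Exact finite-group covariance for arbitrary rewards

The denominator couples all responses in a group. We remove the coupling by averaging over Gaussian tilts of the reward law. For $t>0$ and $c\in\mathbb R$, let

$$Z_{t,c}=\mathbb Ee^{-t(r-c)^2},\qquad \mathbb E_{t,c}[f]=\mathbb E[f\,e^{-t(r-c)^2}]/Z_{t,c}.$$

Let $\tilde\mu$, $a_{t,c}$, and $w_{t,c}$ be the quantities $\tilde y$, $a$, and $w$ above for the pair $(x,y)=(r,\mu(r))$ under $\mathbb E_{t,c}$. The Gaussian factor makes all required moments finite. For $j\in\{1,2\}$, define

$$I_j[F]=\int_0^\infty\!\!\int_{\mathbb R}\kappa_j(t)Z_{t,c}^G\,F(t,c)\,dc\,dt,\qquad \kappa_j(t)=\frac{2^j}{\pi}\Big(\frac tG\Big)^{\frac{j-1}2}\int_0^\infty z^je^{-z^2-2\varepsilon z\sqrt{Gt}}\,dz.$$

When $\varepsilon=0$, these weights are $\kappa_1=1/\pi$ and $\kappa_2=\sqrt{t/(\pi G)}$.

**Theorem 1 (Exact decomposition for every reward law).** *For every $G\ge2$ and $\varepsilon\ge0$,*

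$$\mathbb E\hat g_G=(G-1)I_1[a_{t,c}],\qquad \operatorname{Cov}(\hat g_G)=B_G+W_G,$$

*where the reward-pattern and within-class terms are*

$$B_G=G^{-1}\operatorname{Cov}(T)=I_2\Big[\mathbb E_{t,c}[w_{t,c}(r)\tilde\mu\tilde\mu^\top]+\gamma_Ga_{t,c}a_{t,c}^\top\Big]-(\mathbb E\hat g_G)(\mathbb E\hat g_G)^\top,$$

$$W_G=G^{-1}\mathbb E[A_1^2\Sigma(r_1)]=I_2\Big[\mathbb E_{t,c}[w_{t,c}(r)\Sigma(r)]\Big].$$

*All integrals converge absolutely, and $\operatorname{Tr}W_G\le S^2/G$.*

*Proof.* Given the rewards, the scores are independent with means $\mu(r_i)$ and covariances $\Sigma(r_i)$. The law of total covariance gives the first expression for each of $B_G$ and $W_G$. The trace bound follows from $\mathbb EA_1^2\le1$.

For $Q>0$, we have the standard integrals

$$D^{-j}=\int_0^\infty y^{j-1}e^{-yD}dy,\qquad e^{-y\sqrt Q}=\int_0^\infty\frac{y\,e^{-y^2/(4t)}}{\sqrt{4\pi t^3}}\,e^{-tQ}dt,$$

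$$e^{-tQ}=\sqrt{\frac{Gt}{\pi}}\int_{\mathbb R}\prod_ie^{-t(r_i-c)^2}dc.$$

The last uses $\sum_i(r_i-c)^2=Q+G(\bar r-c)^2$. Combining them and substituting $y=2z\sqrt t$ gives

$$(\sqrt G\,D)^{-j}=\int_0^\infty\!\!\int_{\mathbb R}\kappa_j(t)\prod_ie^{-t(r_i-c)^2}dc\,dt.$$

Let $\Phi$ be a function of the rewards that vanishes when $Q=0$, with $\Phi/D^j$ integrable on $\{Q>0\}$. Fubini's theorem yields

$$\mathbb E\big[(\sqrt G\,D)^{-j}\Phi;\,Q>0\big]=I_j\big[\mathbb E_{t,c}^{\otimes G}\Phi\big].$$

Apply this with $j=1$ to $N$, and with $j=2$ to $NN^\top$ and $\sum_i(r_i-\bar r)^2\Sigma(r_i)$. Integrability follows from $\|N\|^2\le D^2\sum_i\|\mu(r_i)\|^2$ and $(r_i-\bar r)^2\le D^2$. The rewards are i.i.d. under $\mathbb E_{t,c}^{\otimes G}$, so (2) evaluates the three inner expectations. □

For binary rewards and $\varepsilon=0$, this is the same conditioning as in (1). Hence $B_G=v_G\Delta\Delta^\top$ and $W_G=a_G\Sigma_++b_G\Sigma_-$. For $L$ reward values, the double integrals replace a sum over $\binom{G+L-1}{L-1}$ count vectors.

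## 5 Worst-case covariance spectrum

Within-class variation always has trace at most $S^2/G$. Reward-pattern variation can be much larger, and its rank is no longer one. To measure how many directions it affects, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(\hat g_G)$, and define

$$\tau_k=\sum_{j>k}\lambda_j,\qquad \ell_0=G,\qquad \ell_{k+1}=\max\{1,\log\ell_k\},\qquad \log^*G=\min\{k:\ell_k=1\}.$$

**Theorem 2 (Sharp spectral bounds).** *There is an absolute constant $C$ such that the following hold for all $G\ge2$, $k\ge0$, and $\varepsilon\ge0$.*

*(a) For every reward law and every dimension,*
$$\tau_k\le\frac{S^2}{G}\Big(\frac{\ell_k}{4}+C\sqrt{\ell_k}\Big).$$

*(b) If the reward takes at most $k+2$ values, then $\tau_k\le500\,S^2/G$.*

*(c) Some log-linear softmax policy with $k+3$ outcomes, dimension $k+1$, and $S=1$ has*
$$\lambda_{k+1}\ge\frac1G\Big(\frac{\ell_k}{4}-C\sqrt{\ell_k}\Big).$$
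*For $\varepsilon=0$, its rewards lie in $[0,1]$.*

Appendices B, C, and D prove the three parts. The upper bound in (a) removes $k$ explicit directions, each a policy gradient of a truncated reward. Since $\lambda_{k+1}\le\tau_k$, parts (a) and (c) show that the supremum of $\lambda_{k+1}/S^2$ is asymptotic to $\ell_k/(4G)$ for each fixed $k$ as $G\to\infty$. Part (b) shows that $k+3$ is the least number of reward values at which this growth occurs.

**Corollary 3 (Number of exceptional directions).** *Consider rewards with at most $L$ values, where $2\le L\le\infty$. For $k=\min\{L-2,\log^*G\}$, every policy has $\tau_k\le CS^2/G$. Conversely, if every such policy has $\tau_k\le\Lambda S^2/G$, then $k\ge\min\{L-2,\log^*G-C_\Lambda\}$, where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* The first claim follows from (a) and (b). For the second, suppose $k\le L-3$. Then (c) gives $\ell_k/4-C\sqrt{\ell_k}\le\Lambda$. Thus $\ell_k$ is bounded in terms of $\Lambda$, and boundedly many further logarithms reduce it to one. □

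**How a tie-breaking reward creates noise.** Take rewards $(0,\delta,1)$ and scalar scores $(-1,1,0)$. Give the first two outcomes equal probability, and let the third be absent from a group with probability $1/2$. For $\varepsilon=0$, large $G$, and $\delta\downarrow0$, the update is near one when the third outcome is absent and near zero otherwise. Its variance approaches $1/4$. At $\delta=0$, the reward is binary and the variance is $O(1/G)$.

Appendix D repeats this construction across scales. A reward level seen about $\log G$ times per group is absent with probability about $1/G$. Those rare absences expose the more common levels beneath it and produce variation in another direction. Each further level adds one logarithm.

## 6 A uniform approximation of the update

Theorem 2 concerns the worst case. The next result identifies the large fluctuations at any given law. Fix a median $m$ of $r$, and set

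$$M=\max_i|r_i-m|,\qquad a^{\le}(y)=\mathbb E\big[(r-m)s\,\mathbf 1\{|r-m|\le y\}\big],\qquad \mathcal E=\{|\bar r-m|<2\hat\sigma\}.$$

**Theorem 4 (Two-statistic approximation).** *Let $\tilde g_G=a^{\le}(M)/(\hat\sigma+\varepsilon)$ on $\mathcal E$, and let $\tilde g_G=0$ otherwise. For every reward law,*

$$\|\hat g_G-\tilde g_G\|_{L^2}\le17S/\sqrt G.$$

*The probability that $\hat\sigma>0$ and $\mathcal E$ fails is at most $2e^{-0.18G}$.*

The proof is in Appendix A. Up to the stated error, the most extreme reward selects the direction of the update, and the standard deviation rescales it. For every orthogonal projection $\Pi$, the quantities $\operatorname{sd}(\Pi\hat g_G)$ and $\operatorname{sd}(\Pi\tilde g_G)$ therefore differ by at most $17S/\sqrt G$. The influence function of Anonymous (2026) resolves the finer $G^{-1/2}$ fluctuations at a fixed bounded law. Theorem 4 remains valid when the law varies with $G$ or has no moments.

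## 7 Limitations and Conclusion

The constants are not optimized, and the upper bounds are not numerically informative for small groups. Theorem 1 is the appropriate tool there. The extremal policies depend on $G$ and use widely separated reward scales. When $\varepsilon>0$, they also need reward gaps that are large relative to $\varepsilon$.

The conditional scale $S^2$ cannot be replaced by $\mathbb E\|s\|^2$. For a Bernoulli reward with $s=r-p$ and $\varepsilon=0$, the ratio $\operatorname{Var}(\hat g_G)/\mathbb Es^2$ tends to $1-1/G$ as $p\to0$. We do not analyze PPO clipping, KL penalties, or optimizer dynamics, and we report no training experiments.

The separation of reward-pattern and within-class variation is exact for every reward law. The binary rate $S^2/G$ also survives, outside a subspace of dimension at most $\min\{L-2,\log^*G\}$. The exceptional eigenvalues have worst-case sizes given by successive iterated logarithms, each with leading constant $1/4$.

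## A CONDITIONING ON THE MOST EXTREME REWARD

The upper bounds are trivial if $S=0$ or $S=\infty$. In Appendices A–C, we rescale the scores so that $S=1$. Then $\|\mu(r)\|\le1$ and $\mathbb E\mu(r)=0$.

### A.1 A self-normalized moment bound

**Lemma 5.** *Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d. with $\|y_i\|\le|x_i|\le b$ for a constant $b>0$. Put $V^2=b^2+\sum_ix_i^2$. Then*

$$n\,\mathbb Ex_1^2\;\mathbb EV^{-2}\le1,\qquad \mathbb E\frac{\|\sum_i(y_i-\mathbb Ey_i)\|^2}{V^2}\le5.$$

*Proof.* Rescale to $b=1$. Write $q_i=x_i^2$, $\omega=\mathbb Eq_1$, $\Omega=\sum_iq_i$, and $\tilde y_i=y_i-\mathbb Ey_i$, and interpret $0/0$ as zero. The variable $V^2-q_1$ is independent of $(x_1,y_1)$ and is at least $\Omega$. By exchangeability,

$$n\omega\,\mathbb E\frac1{V^2-q_1}\le n\,\mathbb E\frac{q_1}{\Omega}\le1.$$

This proves the first claim. Since $\mathbb E\|\tilde y_1\|^2\le\omega$, it also bounds the total of the diagonal terms in the second claim by one.

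For $n\ge2$, put $\Gamma=V^2-q_1-q_2\ge1$. By independence, the off-diagonal terms total

$$n(n-1)\int_0^\infty\big\|\mathbb E[\tilde y_1e^{-tq_1}]\big\|^2\,\mathbb Ee^{-t\Gamma}\,dt.$$

Because $\tilde y_1$ is centered, the squared norm equals $\|\mathbb E[\tilde y_1(1-e^{-tq_1})]\|^2$. It is at most $\omega t^2\mathbb Eq_1^2\le\omega^2t^2$. The total is thus at most $2n(n-1)\mathbb E[q_1q_2\Gamma^{-3}]$. The three bounds $\Gamma\ge1$, $\Gamma\ge\Omega/2$, and $\Gamma\ge\Omega-q_1$ reduce this to

$$4n(n-1)\,\mathbb E\frac{q_1q_2}{\Omega(\Omega-q_1)}=4\,\mathbb E\sum_{i\ne j}\frac{q_iq_j}{\Omega(\Omega-q_i)}\le4.\qquad\square$$

### A.2 Splitting the group at a cutoff

Put $X=r-m$. To rank responses without ties, let

$$U=\Pr(|X'|>|X|\mid X)+\eta\Pr(|X'|=|X|\mid X),$$

where $X'$ is an independent copy of $X$ and $\eta$ is an independent uniform variable on $(0,1)$. This is the usual randomized quantile transform. The variable $U$ is uniform, and $|X|=b(U)$ almost surely for a nonincreasing function $b$. Construct $U_i$ independently for each response and put $U_*=\min_iU_i$, so that $M=b(U_*)$. For $u,v\in(0,1]$, define

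$$a(u)=\mathbb E[X\mu(r)\mathbf 1\{U>u\}],\qquad \beta(u,v)=\mathbb E[|X|\mathbf 1\{u<U\le v\}].$$

Both are finite, and $a(1)=0$. Finally, let $\xi=(G-1)/((1-U_*)D)$ on $\mathcal E$, and let $\xi=0$ otherwise.

**Lemma 6.** *Let the cutoff $\phi\in[U_*,1]$ be a measurable function of $U_*$, and let $n=\#\{i:U_i\le\phi\}$. Then $T=\xi a(\phi)+H+R$, where*

$$\|R\|_{L^2}\le8,\qquad \|H\|\le\min\{\sqrt{5n},\ \sqrt n+2n/\sqrt G\},\qquad \mathbb E[n\mid U_*]\le1+G\phi.$$

*In particular,*

$$\mathbb E\|T-\xi a(\phi)\|^2\le C(1+G\,\mathbb E\phi). \tag{3}$$

*For every fixed $v\in(0,1]$, we also have*

$$\mathbb E[\xi^2\beta(U_*,v)^2]\le5Gv. \tag{4}$$

*Proof.* Let $V^2=\sum_iX_i^2=Q+G\bar X^2$. On $\mathcal E$, we have $Q>0$ and

$$V^2\le5D^2,\qquad |\bar X|\le2D/\sqrt G. \tag{5}$$

If $Q>0$ and $\mathcal E$ fails, then $(\sum_iX_i)^2\ge(4G/5)V^2$. By Cauchy–Schwarz, at least $4G/5$ of the $X_i$ then share a strict sign. Each strict sign has probability at most $1/2$, because $m$ is a median. Hoeffding's inequality bounds the probability of this event by $2e^{-0.18G}$. Therefore

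$$\mathbb E[\|T\|^2;\mathcal E^c]\le2Ge^{-0.18G}<5.$$

Off $\mathcal E$, set $H=0$ and $R=T$. On $\mathcal E$, set

$$H=\frac1D\sum_{U_i\le\phi}X_i\mu(r_i),\qquad R=\frac1D\Big(\sum_{U_i>\phi}X_i\mu(r_i)-\frac{G-1}{1-U_*}a(\phi)\Big)-\frac{\bar X}{D}\sum_i\mu(r_i).$$

The sum of $|X_i|$ over $U_i\le\phi$ is at most $\sqrt n\,V$ and also at most $\sqrt{nQ}+n|\bar X|$. With (5), this gives both bounds on $H$.

Now condition on $U_*=u$ and on the index attaining it. The other $G-1$ pairs $(r_i,U_i)$ are i.i.d. with the law of $(r,U)$ given $U>u$. Each falls below $\phi$ with probability $(\phi-u)/(1-u)\le\phi$, which proves the bound on $n$.

If $b(u)=0$, then $\mathcal E$ fails. Otherwise, apply Lemma 5 to these $G-1$ responses with $b=b(u)$, $x_i=X_i$, and $y_i=X_i\mu(r_i)\mathbf 1\{U_i>\phi\}$. The conditional mean of $y_i$ is $a(\phi)/(1-u)$. By (5), the first term of $R$, restricted to $\mathcal E$, has $L^2$ norm at most $5$. The second has unconditional $L^2$ norm at most $2$, since the $\mu(r_i)$ are independent and centered. Thus $\mathbb E\|R\|^2\le7^2+5<64$.

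For (4), put $\omega=\mathbb E[X^2\mid U>u]$. Cauchy–Schwarz gives $\beta(u,v)/(1-u)\le\sqrt{\omega v}$. When $b(u)>0$, it follows that $\xi^2\beta(u,v)^2\le5(G-1)^2\omega v/V^2$. The first claim of Lemma 5 bounds its conditional mean by $5Gv$. □

### A.3 Proof of Theorem 4

The probability bound was shown above. Take $\phi=U_*$ in Lemma 6. Then $n=1$ almost surely, so $\|T-\xi a(U_*)\|_{L^2}\le8+\sqrt5$.

When $U_*=u$, we have $\|a(u)\|\le(1-u)M$ and $\|a^{\le}(M)-a(u)\|\le uM$. On $\mathcal E$, we also have $M\le V\le\sqrt5D$ and $\sqrt G\,\tilde g_G=Ga^{\le}(M)/D$. Hence

$$\|\sqrt G\,\tilde g_G-\xi a(U_*)\|\le\sqrt5\,\big(GU_*+|1-GU_*|\big).$$

The moments $\mathbb EU_*=1/(G+1)$ and $\mathbb EU_*^2=2/((G+1)(G+2))$ give $\|GU_*\|_{L^2}\le\sqrt2$ and $\|1-GU_*\|_{L^2}\le1$. Finally, $\mathbb E\|\sqrt G\,\hat g_G-T\|^2=G\operatorname{Tr}W_G\le1$. The three errors total at most $9+\sqrt5(2+\sqrt2)<17$. □

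## B PROOF OF THE GENERAL UPPER BOUND

If an orthogonal projection $\Pi$ has a kernel of dimension at most $k$, the variational characterization of eigenvalue sums and Theorem 1 give

$$G\tau_k\le G\operatorname{Tr}\big(\Pi\operatorname{Cov}(\hat g_G)\Pi\big)\le\operatorname{sd}(\Pi T)^2+1. \tag{6}$$

We may assume $k\le\log^*G$, since $\tau_k$ is nonincreasing and $\ell_k=1$ from that index onward. We use $\ell_{k+1}\le\sqrt{\ell_k}$ throughout.

**Choice of directions.** Put $K_j=\ell_j+\ell_{j+1}$ and $u_j=\min\{1,K_j/G\}$. Then $1=u_0\ge u_1\ge\cdots\ge2/G$. Let $\Pi$ project onto the orthogonal complement of $a(u_1),\dots,a(u_k)$. If $\Pi=0$, (6) finishes the proof, so assume otherwise.

For $j\in\{k,k+1\}$, let $\phi_j$ be the smallest of $u_0,\dots,u_j$ that is at least $U_*$. We have $K_{i-1}\le2\ell_{i-1}$ and $\Pr(U_*>u_i)\le e^{-K_i}\le1/(\ell_{i-1}\ell_i)$. Therefore

$$\mathbb E[G\phi_j;\,U_*>u_j]\le\sum_{i=1}^jK_{i-1}\Pr(U_*>u_i)\le\sum_{i=1}^j\frac2{\ell_i}\le8. \tag{7}$$

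For the last step, at most two of $\ell_1,\dots,\ell_j$ equal one, and each of the others satisfies $\ell_{i-1}=e^{\ell_i}\ge2\ell_i$.

**Length of the projected update.** We claim that

$$\big\|(\|\Pi T\|-\sqrt{K_k})_+\big\|_{L^2}\le C. \tag{8}$$

For $k=0$, this follows from $\|T\|\le\sqrt G$. For $k\ge1$, apply Lemma 6 with $\phi_k$. Since $\Pi a(\phi_k)=0$, we have $\|\Pi T\|\le\|H\|+\|R\|$. By (7), $\mathbb E[\|H\|^2;U_*>u_k]\le45$.

On $\{U_*\le u_k\}$, the count $n$ equals $n'=\#\{i:U_i\le u_k\}$. Unconditionally, $n'$ is binomial with mean and variance at most $K_k\le2\sqrt G$. On this event,

$$(\|H\|-\sqrt{K_k})_+\le\frac{|n'-\mathbb En'|}{\sqrt{K_k}}+\frac{2n'}{\sqrt G}.$$

Both terms have bounded $L^2$ norm, which proves (8).

**Reduction to one coordinate.** Write $\Pi a(u_{k+1})=\alpha e$, where $\alpha\ge0$ and $e$ is a unit vector in the range of $\Pi$. Put $\zeta=\alpha\xi\mathbf 1\{U_*\le u_{k+1}\}$, so that $\xi\Pi a(\phi_{k+1})=\zeta e$. Equations (3) and (7) give

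$$\mathbb E\|\Pi T-\zeta e\|^2\le C\ell_{k+1}. \tag{9}$$

With $z=\langle e,T\rangle$, it follows that $\operatorname{sd}(\Pi T)^2\le\operatorname{Var}(z)+C\ell_{k+1}$. Since $K_k\le\ell_k+\sqrt{\ell_k}$, it suffices by (6) to prove

$$\operatorname{Var}(z)\le K_k/4+C\sqrt{K_k}. \tag{10}$$

**Case 1: $\alpha\ge\beta(2/G,u_{k+1})$.** Use the cutoff $\phi=\max\{U_*,2/G\}$ on $\{U_*\le u_{k+1}\}$, and $\phi=\phi_{k+1}$ elsewhere. On the first event,

$$\langle e,a(\phi)\rangle\ge\alpha-\beta(2/G,u_{k+1})\ge0.$$

Elsewhere, this inner product is zero. Thus the negative part of $z$ is at most $\|T-\xi a(\phi)\|$. By (7), $G\,\mathbb E\phi\le2+G\,\mathbb EU_*+8\le11$, so (3) bounds this negative part by $C$ in $L^2$.

Together with (8), this places $z$ within $C$ in $L^2$ of its truncation to $[0,\sqrt{K_k}]$. A variable in that interval has standard deviation at most $\sqrt{K_k}/2$, and (10) follows.

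**Case 2: $\alpha<\beta(2/G,u_{k+1})$.** On $\mathcal F=\{U_*\le2/G\}$, we have $\zeta\le\xi\beta(U_*,u_{k+1})$. Equations (4) and (9) give $\mathbb E[z^2;\mathcal F]\le C\ell_{k+1}$. Also, $\Pr(\mathcal F^c)=(1-2/G)^G<1/4$, so (8) gives

$$\|z\mathbf 1_{\mathcal F^c}\|_{L^2}\le\sqrt{K_k}/2+C.$$

Adding the two second moments proves (10), and hence Theorem 2(a). □

## C PROOF FOR FEW REWARD VALUES

A constant reward gives a zero update, so suppose the reward takes between $2$ and $k+2$ values. Choose a value farthest from the median. Apply an affine change of rewards, rescaling $\varepsilon$ accordingly, so that the median is $0$ and this value is $1$. The update changes at most by a sign. Now $|r|\le1$ and $\Pr(r\le0)\ge1/2$.

Let $\Pi$ remove the span of the differences $\mu(x)-\mu(x')$ over reward values $x,x'\ne1$. This span has dimension at most $k$. Fix any value $x\ne1$. Because centered rewards sum to zero,

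$$\Pi T=h\,\Pi(\mu(1)-\mu(x)),\qquad h=N_1/D,\qquad N_1=\sum_i(r_i-\bar r)\mathbf 1\{r_i=1\},$$

with $h=0$ when $Q=0$. It remains to bound $\operatorname{sd}(h)$.

Put $p=\Pr(r=1)$, $\bar Q=\mathbb EQ$, and $n=\#\{i:r_i=1\}$. For an independent copy $r'$, we have $\operatorname{Var}(r)=\frac12\mathbb E(r-r')^2\ge p/2$. Hence $\bar Q\ge(G-1)p/2\ge Gp/4$. In (2), we have $w\le4(G-1)$ and $\gamma_G\le(G-1)^2$. Taking $y=\mathbf 1\{r=1\}$ and then $y=r$ gives

$$\operatorname{Var}(N_1)\le4(G-1)p\le8\bar Q,\qquad \operatorname{Var}(Q)\le4\bar Q.$$

The second bound implies $\|\sqrt Q-\sqrt{\bar Q}\|_{L^2}\le2$. Replacing $r_1$ by $1$ changes $\sqrt Q$ by at most $2$, since $\sqrt Q$ is the norm of an orthogonal projection of the reward vector. Using $h^2\le n$, we obtain

$$\mathbb E\big[h^2(\sqrt Q-\sqrt{\bar Q})^2\big]\le Gp\,\mathbb E\big[(\sqrt Q-\sqrt{\bar Q})^2\mid r_1=1\big]\le16Gp\le64\bar Q.$$

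The identity $(\sqrt{\bar Q}+\varepsilon\sqrt G)h=N_1+h(\sqrt{\bar Q}-\sqrt Q)$ now yields $\operatorname{sd}(h)\le\sqrt8+8<11$. Since $\|\mu(1)-\mu(x)\|\le2$, (6) gives $G\tau_k\le4\cdot121+1<500$. This proves Theorem 2(b). □

## D POLICIES ATTAINING THE BOUND

It suffices to treat $\varepsilon=0$. For $\varepsilon>0$, multiply the rewards by a large constant. There are finitely many possible groups, and the update for each converges to its unstabilized value.

We may also assume $\ell_k\ge16$, since otherwise the claimed lower bound is nonpositive for $C\ge1$. Then $\ell_{j+1}=\log\ell_j$ for all $j\le k$.

**Construction.** Put

$$F_j=4\ell_k/\ell_j\quad(0\le j<k),\qquad F_k=1/2,\qquad F_{k+1}=1.$$

These numbers satisfy $F_0\ge1/G$ and $F_{j-1}\le F_j/2$. Assign each response a layer $J\in\{0,\dots,k+1\}$ with $\Pr(J\le j)=F_j^{1/G}$. The highest layer $J_*$ in a group then has $\Pr(J_*\le j)=F_j$. Moreover,

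$$G\Pr(J\ge1)\le-\log F_0\le\log G. \tag{11}$$

Let $e_0,\dots,e_k$ be an orthonormal basis of $\mathbb R^{k+1}$, and let $0<\delta<1$. The $k+3$ outcomes are as follows, with the two outcomes in layer zero equally likely.

| Layer | Reward | Feature $f$ |
|---|---|---|
| $0$ | $0$ | $-e_0$ |
| $0$ | $\delta^{k+1}$ | $e_0$ |
| $1\le j\le k$ | $\delta^{k+1-j}$ | $e_j$ |
| $k+1$ | $1$ | $0$ |

Call this distribution $\pi_0$. The policy $\pi_\theta(o)\propto\pi_0(o)\exp\langle\theta,f(o)\rangle$ has score $f-\mathbb Ef$ at $\theta=0$. By (11), $S\le1+(\log G)/G$.

As $\delta\downarrow0$, the rewards of a nonconstant group, divided by their maximum, converge to the indicator of its best outcome. If that outcome occurs $n$ times, then $T$ converges to

$$T_0=\sqrt{n(1-n/G)}\,\big(f_{\rm best}-\bar f_{\rm others}\big).$$

This is the binary identity of Bay & Yearick (2026), multiplied by $\sqrt G$. For a constant group, $T_0=0$.

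**Comparison with a function of the highest layer.** Put $x_0=G$. For $1\le j\le k$, put

$$y_j=\log(F_j/F_{j-1}),\qquad x_j=G(1-e^{-y_j/G}).$$

We claim that

$$\|T_0-Y\|_{L^2}\le C,\qquad\text{where}\quad Y=\sum_{j=0}^k\sqrt{x_j}\,e_j\mathbf 1\{J_*=j\}. \tag{12}$$

Given $J_*=0$, we have $T_0=\sqrt{G(1-\rho^2)}\,e_0$, where $\rho$ is the mean of $G$ independent signs. Thus $\|T_0-Y\|^2\le G\rho^2$, which has conditional mean one.

On $\{J_*\ge1\}$, let $\nu\ge n$ be the number of responses outside layer zero. The difference $T_0-\sqrt n\,f_{\rm best}$ has three parts, the last two being absent if $n=G$:

- Replacing $\sqrt{n(1-n/G)}$ by $\sqrt n$ in front of $f_{\rm best}$ contributes norm at most $n/\sqrt G\le\nu/\sqrt G$.
- The other responses outside layer zero contribute norm at most $(\nu-n)\sqrt{n/(G(G-n))}\le\nu/\sqrt G$.
- Given all layers, the responses in layer zero contribute a sum of independent signs with second moment $n(G-\nu)/(G(G-n))\le1$.

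By (11), $\mathbb E\nu^2\le\log G+\log^2G\le CG$. All three parts therefore have bounded $L^2$ norm.

On $\{J_*=k+1\}$, both $f_{\rm best}$ and $Y$ vanish. For $1\le j\le k$, the count $n_j$ of layer $j$ is binomial with mean $x_j$ given $J_*\le j$. Hence

$$\mathbb E\big[(\sqrt{n_j}-\sqrt{x_j})^2;J_*=j\big]\le F_j\,\mathbb E\big[(n_j-x_j)^2/x_j\mid J_*\le j\big]\le F_j.$$

Since $\sum_{j\le k}F_j\le1$, this proves (12).

**Variance in every direction.** We next show that

$$x_j\Pr(J_*=j)\ge\ell_k/2-C\log\ell_k\qquad(0\le j\le k). \tag{13}$$

For $j=0$, the left side is $GF_0$. It equals $\ell_0/2$ if $k=0$ and $4\ell_k$ otherwise. For $j\ge1$, the bound $y_j\le\log G$ gives $x_j\ge y_j-y_j^2/(2G)\ge y_j-1$.

If $1\le j<k$, then $y_j=\ell_j-\log\ell_j$, so $x_j\ge\ell_j/2$. Also, $\Pr(J_*=j)\ge F_j/2=2\ell_k/\ell_j$. The product is at least $\ell_k$. If $j=k\ge1$, then $y_k=\ell_k-\log(8\ell_k)$ and $\Pr(J_*=k)=1/2-4\ell_ke^{-\ell_k}$. This completes the proof of (13).

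The vector $Y$ vanishes with probability $1/2$. For any unit vector $v$, Cauchy–Schwarz therefore gives $(\mathbb E\langle v,Y\rangle)^2\le\frac12\mathbb E\langle v,Y\rangle^2$. Consequently,

$$\operatorname{Var}\langle v,Y\rangle\ge\frac12\sum_{j=0}^kv_j^2\,x_j\Pr(J_*=j)\ge\frac{\ell_k}4-C\log\ell_k.$$

Choose $\delta$ small enough that $\|T-T_0\|\le1$ for every possible group. By (12), $\operatorname{sd}\langle v,T\rangle\ge\sqrt{\ell_k}/2-C$ for all unit $v$. Dividing the features by $S$ normalizes the score scale to one. It lowers this bound by at most a constant, because $\sqrt{\ell_k}(\log G)/G\le1$.

Finally, each reward determines its score, so $\operatorname{Cov}(\hat g_G)=\operatorname{Cov}(T)/G$. All $k+1$ eigenvalues are thus at least $(\ell_k/4-C\sqrt{\ell_k})/G$. This proves Theorem 2(c). □
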